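# A Whitney Embedding Theorem for Stochastic Koopman Eigenfunctions under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional Koopman model needs a dictionary that is invariant and from which the state can be recovered. For deterministic systems these requirements often conflict. We show that for typical noisy systems a sufficiently large invariant dictionary can always be decoded. We consider dissipative maps of $\mathbb R^D$ with additive Gaussian noise and a Matérn prior on the flow map, and nondegenerate diffusions on closed $D$-manifolds with a smooth, full-support Gaussian prior on the drift or the potential. At each fixed positive noise level, the following holds with prior and posterior probability one. There are infinitely many independent nonconstant eigenfunctions. Any $2D+1$ or more of them, with conjugate pairs kept together, embed the state of a diffusion. For a map, they separate any two states with different transition laws. The number $2D+1$ cannot be lowered. On each compact set of initial states, a single continuous decoder recovers all multi-step predictive distributions from the linearly propagated coordinates. Exact linear decoding of a prescribed nonconstant observable has probability zero. The results are qualitative and do not bound the conditioning of the decoder.

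## 1 Introduction

Many data-driven models of nonlinear dynamics lift the state with a dictionary of observables, advance the lifted coordinates with a matrix, and map the result back. The second step is exact if the dictionary spans a Koopman-invariant subspace. The third is possible if the dictionary separates states. Whether finitely many functions can do both is the existence question behind extended dynamic mode decomposition [2] and Koopman autoencoders [3].

Boshoff, Klus and Peitz [1] meet this question in their Bayesian treatment of transfer operators. Their spectral interpretation assumes an invariant dictionary, and they derive their Bayesian-consistency principle for a linear decoder. They identify the combination as restrictive and propose nonlinear decoders. This leaves open whether an invariant dictionary retains enough information for any decoder.

Their state-space model has two features that the deterministic theory lacks: Gaussian noise in every transition and a Gaussian process (GP) prior on the flow map. We show that these two features settle the question.

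### 1.1 Invariant Dictionaries

Brunton et al. [4] pointed out the difficulty of including the state of a nonlinear system in a finite-dimensional invariant subspace. Liu, Ozay and Sontag [5] proved that nonlinear decoders do not remove it. A flow on a path-connected set, with precompact trajectories and with more than one but at most countably many limit sets, has no continuous injective linear representation of finite dimension. Kvalheim and Arathoon [6] characterize linearizability by embeddings for several classes of flows.

Size alone does not help in the deterministic setting. Powers of an eigenfunction are eigenfunctions, so an arbitrarily large invariant dictionary may carry only one coordinate.

For stochastic systems, eigenfunctions are known explicitly in linear cases [7], and there are general criteria for boundedness and compactness of the Koopman operator [8]. Diagnostics for the invariance of learned dictionaries are also available [9]. These results do not say what an invariant dictionary of a nonlinear stochastic system reveals about the state.

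### 1.2 Embedding Theorems

Whitney [10] showed that $2D+1$ generic smooth functions embed a closed $D$-manifold. Takens [11] obtained the same number for delay coordinates, and measure-theoretic versions appear in [12, 13]. In these theorems the observables can be perturbed freely. Eigenfunctions are dictated by the dynamics, and perturbing the dynamics moves all of them together.

Laplace eigenfunctions embed every closed Riemannian manifold [14]. The known bounds on the number required depend on curvature, volume and injectivity radius [15, 16]. Uhlenbeck [17] used transversality to prove generic simplicity of eigenvalues and generic nondegeneracy of individual eigenfunctions of self-adjoint elliptic operators. Her work is the closest methodological precedent for ours. An embedding theorem requires in addition that several eigenfunctions can be moved independently. We are not aware of an earlier theorem of Whitney type for Koopman eigenfunctions.

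### 1.3 Contributions of this work

We treat noisy flow maps under Matérn priors, including the state-space model of [1]. We also treat general and reversible nondegenerate diffusions on closed manifolds under smooth full-support priors. For almost every system in these classes, we prove the following.

1. Every invariant dictionary with at least $2D+1$ nonconstant eigenfunctions separates states whose futures have different laws (Theorem 3.2). The threshold is optimal (Proposition 4.1) and does not depend on the noise level or on the attractors of the noiseless system.
2. On compact sets of initial states, one continuous decoder returns the exact predictive distribution at every horizon (Theorem 3.3).
3. No finite invariant dictionary contains a nonconstant observable that was fixed in advance (Theorem 3.4).

The main new step is Lemma C.1, which shows that distinct eigenfunctions respond independently to perturbations of the dynamics. For maps, it uses the analyticity of the noise and the finite smoothness of the prior, through a metric-entropy argument in the manner of [18]. For diffusions, it uses oscillating perturbations to read off Taylor coefficients, an idea familiar from inverse problems [19].

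Section 2 fixes the setting, Section 3 states the results, and Section 4 gives examples. The main proofs are in Appendices A–D.

## 2 Problem Formulation

Throughout, the noise level $\sigma>0$ is fixed and $\omega$ is a centered Gaussian random field.

### 2.1 Noisy Flow Maps

**Model I.** On $\mathbb X=\mathbb R^D$, let
$$X_{k+1}=F(X_k)+\epsilon_k,\qquad F=F_0+\omega,$$
where the $\epsilon_k\sim\mathcal N(0,\sigma^2\mathbf I_D)$ are independent, with density $\gamma$. The mean $F_0$ is continuous and dissipative, in the sense that $|F_0(x)|\le\rho|x|+C$ for some $\rho<1$. The components of $\omega$ are independent Matérn processes with arbitrary finite smoothness and positive lengthscales and variances. The prior used in [1] has $F_0=0$.

The Koopman operator is
$$\mathcal Ug=(\mathcal Sg)\circ F,\qquad \mathcal Sg=\gamma*g,$$
on $\mathbb G=L^2(\mathbb R^D,e^{-|x|}dx)$. Almost surely $\omega(x)=O(\sqrt{\log|x|})$ at infinity. Hence $\mathcal U$ is Hilbert–Schmidt:
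$$\iint\gamma(y-F(x))^2e^{|y|-|x|}\,dy\,dx\le C\int e^{|F(x)|-|x|}\,dx<\infty. \tag{2.1}$$
The operator $\mathcal S$ maps $\mathbb G$ continuously into the entire functions. It is injective by uniqueness of the Laplace transform, and it maps the polynomials onto themselves.

### 2.2 Diffusions

Let $\mathbb X$ be a closed connected Riemannian manifold of dimension $D$. On $\mathbb G=L^2(\mathbb X)$, consider
$$\mathcal L=\tfrac{\sigma^2}{2}\Delta_{\mathbb X}+b\cdot\nabla,\qquad \mathcal U=e^{\Delta t\,\mathcal L},$$
with a fixed lag $\Delta t>0$.

**Model II.** The drift is $b=b_0+\omega$, where $b_0$ is smooth and $\omega$ is a smooth Gaussian vector field.

**Model III.** The drift is $b=-\nabla(V_0+\omega)$, where $V_0$ is smooth and $\omega$ is a smooth Gaussian function. These diffusions are reversible.

In both models the law of $\omega$ has full support in $C^\infty$. The periodized squared-exponential prior on a torus is an example.

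### 2.3 Eigendictionaries

Write $\mathcal A=\mathcal U$ in Model I and $\mathcal A=\mathcal L$ in Models II and III. Eigenvalues and invariance refer to $\mathcal A$. An eigenvalue is *nontrivial* if it differs from $0$ and $1$ in Model I, or from $0$ in Models II and III.

By Jentzsch's theorem [20, Theorem V.6.6], a compact integral operator with a strictly positive kernel has an algebraically simple, strictly dominant eigenvalue with positive left and right eigenfunctions. For $\mathcal U$, this is the eigenvalue $1$ of the constants.

**Definition 2.1.** Let $\phi_1,\dots,\phi_M$ be eigenfunctions with distinct nontrivial eigenvalues, whose span is closed under complex conjugation. An *eigendictionary of size $M$* is a map $\Phi:\mathbb X\to\mathbb R^M$ whose components form a basis of this span.

An eigendictionary satisfies
$$\mathbb E[\Phi(X_k)\mid X_0=x]=\mathbf A^k\Phi(x) \tag{2.2}$$
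for an invertible real matrix $\mathbf A$ of spectral radius less than one. In Model I it factors as
$$\Phi=\Psi\circ F,\qquad \Psi:=\mathbf A^{-1}\mathcal S\Phi, \tag{2.3}$$
with $\Psi$ entire. Likewise $\phi_j=\psi_j\circ F$ with $\psi_j:=\lambda_j^{-1}\mathcal S\phi_j$. In Models II and III we set $\Psi:=\Phi$ and $\psi_j:=\phi_j$.

*Remark 2.2.* "Almost surely" refers to the prior law of $\omega$. Posteriors given finitely many transitions are absolutely continuous with respect to this law, as is the sparse variational flow-map posterior of [1]. All almost-sure statements below therefore hold under these posteriors too.

## 3 Exact Lifted Models

### 3.1 State Reconstruction

A non-self-adjoint compact operator may have very few eigenvalues, so we first establish that eigendictionaries exist.

**Proposition 3.1.** *In Models I–III, almost surely there are infinitely many nontrivial eigenvalues, all of them are algebraically simple, and every finite-dimensional invariant subspace is spanned by eigenfunctions. In Model I, $\mathcal U$ is almost surely injective.*

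**Theorem 3.2.** *In Models I–III, the following holds almost surely, simultaneously for all eigendictionaries.*

1. *If $M\ge D+1$, then $\Psi^{-1}(\Psi(q))=\{q\}$ for almost every $q\in\mathbb X$.*
2. *If $M\ge2D$, then $\Psi$ is an immersion.*
3. *If $M\ge2D+1$, then $\Psi$ is an injective immersion.*

*In particular, for $M\ge2D+1$, the map $\Phi$ is a smooth embedding in Models II and III. In Model I,*
$$\Phi(x)=\Phi(x')\iff F(x)=F(x').$$

The conclusion in Model I is the strongest possible, because by (2.3) no eigendictionary distinguishes states with the same image under $F$. On any compact set where $F$ is injective, the state itself is a continuous function of $\Phi$.

Together with Proposition 3.1, the theorem shows that every real invariant subspace of finite dimension at least $2D+2$ can be decoded, one dimension being allowed for the constants. It applies in particular to the slowest $2D+1$ nonconstant eigenfunctions, with one more added if needed to complete a conjugate pair.

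### 3.2 Forecasting

Let $\mathbb P_k(\cdot\mid x)$ be the law of $X_k$ given $X_0=x$. By (2.2), the vector $\mathbf A^k\Phi(x)$ is the mean embedding of this law for a kernel of rank $M$. In general it does not lie on $\Phi(\mathbb X)$, so inverting $\Phi$ does not produce a forecast. Nevertheless, it determines the whole law, even when $k$ is unknown.

**Theorem 3.3.** *In Models I–III, the following holds almost surely. For every eigendictionary of size $M\ge2D+1$ and every nonempty compact $K\subset\mathbb X$, there is a weakly continuous map $\mathcal D$ from the compact set*
$$\{0\}\cup\{\mathbf A^k\Phi(x):x\in K,\ k\ge1\}$$
*to the probability measures on $\mathbb X$ such that*
$$\mathbb P_k(\cdot\mid x)=\mathcal D\big(\mathbf A^k\Phi(x)\big)\qquad\text{for all }x\in K,\ k\ge1. \tag{3.1}$$
*The measure $\mathcal D(0)$ is the stationary law. In Models II and III one may include $k=0$. If $M\ge2D+2$ in these two models, one decoder serves all real times $t\ge0$.*

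This is an exact form of the agreement between lifted and state-space models that [1] calls Bayesian consistency. It holds for entire predictive distributions and at every horizon.

### 3.3 Linear Decoders

Write $\langle u,g\rangle=\int ug\,dx$. Let $\phi_j^*$ be the left eigenfunction for $\lambda_j$, normalized by $\langle\phi_j^*,\phi_j\rangle=1$. The Koopman modes of $g$ are the numbers $\langle\phi_j^*,g\rangle$.

**Theorem 3.4.** *In Models I–III, fix a nonconstant real $g\in\mathbb G$, assumed smooth in Models II and III. Almost surely, the mode of $g$ at every nontrivial eigenvalue is nonzero. Hence $g$ almost surely belongs to no finite-dimensional invariant subspace.*

Taking $g$ to be a coordinate function in Model I shows that invariance and exact linear reconstruction hold together with probability zero.

### 3.4 Approximately Invariant Dictionaries

Learned dictionaries are only approximately invariant. Decodability survives a small closure error.

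**Corollary 3.5.** *In Model I, the following holds almost surely. For every closed ball $K$, every $M\ge2D+2$ and every $\kappa>0$, there is an $\varepsilon>0$, depending also on $F$, with this property. If $\mathbf g=(g_1,\dots,g_M)$ is real and orthonormal in $\mathbb G$, and*
$$\|\mathcal U\mathbf g-\mathbf B\mathbf g\|\le\varepsilon,\qquad\|\mathbf B^{-1}\|\le\kappa$$
*for some matrix $\mathbf B$, then $\mathcal S\mathbf g$ embeds $K$. Thus the lifted forecast $\mathcal U\mathbf g(x)$ determines $F(x)$ on $F^{-1}(K)$.*

## 4 Examples

### 4.1 Separable Systems

Suppose that $D\ge2$ and that the coordinates evolve independently, as in a periodic version of the quadruple well of [1]. The eigenfunctions that depend only on $x_1$ form eigendictionaries of arbitrarily large size, none of which separates states. The qualification "almost surely" in Theorem 3.2 is therefore necessary. The theorem says that a random perturbation of the potential, however small, makes any $2D+1$ of the perturbed functions an embedding.

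### 4.2 Persistent Double Points

**Proposition 4.1.** *For every $D$ and $\sigma$, each of Models I–III has an instance in which, with positive prior probability, $\Psi$ is not injective for some eigendictionary of size $2D$.*

*Proof.* It suffices to find one system with $2D$ simple real eigenvalues for which $(p,q)\mapsto\Psi(p)-\Psi(q)$ has a nondegenerate zero with $p\ne q$. Such a zero persists for nearby systems, and neighborhoods have positive prior probability (Appendix A.1). We take $\Psi$ to be a product of $D$ plane curves, each with a transverse self-crossing.

In Model I, let $F_0=\operatorname{diag}(\rho_1,\dots,\rho_D)$, where $0<\rho_a<1$ and the $\log\rho_a$ are rationally independent. Products of rescaled Hermite polynomials are eigenfunctions with the distinct eigenvalues $\prod_a\rho_a^{\alpha_a}$. These eigenvalues are simple, because polynomials are dense in $\mathbb G$. In each coordinate take the curve $(u^2-1,\,u^3-3u)$, which crosses itself transversally at $u=\pm\sqrt3$.

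In Models II and III, rescale so that $\sigma^2=2$. Take a flat torus with angles $\theta_a=\kappa_ax_a$, where the $\kappa_a^2$ are rationally independent. For $k=1,2$, the Laplace eigenspace of $-k^2\kappa_a^2$ is spanned by $\sin k\theta_a$ and $\cos k\theta_a$. The potential $\varepsilon\sum_a(\cos2\theta_a+\cos4\theta_a)$ acts on this eigenspace, to first order, as $\varepsilon k^2\kappa_a^2\operatorname{diag}(1,-1)$.

For small $\varepsilon>0$ we therefore obtain simple eigenvalues with eigenfunctions $C^1$-close to $\sin\theta_a$ and $\sin2\theta_a$. The curve $(\sin\theta,\sin2\theta)$ crosses itself transversally at $\theta=0$ and $\theta=\pi$. ∎

## 5 Conclusion

For almost every system in the three classes considered, invariance does not obstruct reconstruction. A linear model with at most $2D+2$ coordinates exists and determines all predictive distributions, and any large enough set of eigenfunctions provides one. The decoder has to be nonlinear, which supports the direction proposed in [1].

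Like the theorems of Whitney and Takens, our results do not control conditioning. The decoder may be very sensitive when the noise is weak or the system is nearly separable, and the tolerance in Corollary 3.5 is not explicit. Quantifying this sensitivity is the natural next step toward finite-sample guarantees. Degenerate noise, diffusions on noncompact spaces, and analytic priors in Model I are not covered by our proofs.

## Appendix A. Perturbations and Null Sets

### A.1 Gaussian Slices

In Model I, regard $\omega$ as an element of the space of continuous maps that are $o(|x|^{1/2})$ at infinity, with norm $\sup_x|\omega(x)|/(1+|x|)^{1/2}$. In Models II and III, use the $C^\infty$ topology. Simple nontrivial eigenvalues depend continuously on $\omega$, and so do the functions $\psi_j$, locally in $C^2$.

A *test direction* is a smooth compactly supported perturbation of $\omega$. In Model I the Cameron–Martin space is a Sobolev space, so it contains all test directions. The support of a centered Gaussian measure is the closure of its Cameron–Martin space [21]. Hence the prior of Model I has full support, and in Models II and III the Cameron–Martin space is dense in $C^\infty$.

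Fix a countable $\mathbb Q$-vector space $\mathcal H$ of Cameron–Martin test directions that is dense among all test directions. In Model I, density means uniform approximation with supports in a common compact set.

**Lemma A.1.** *Let $h_1,\dots,h_n\in\mathcal H$ be linearly independent over $\mathbb R$, and let $Z$ be universally measurable. If $\{t\in\mathbb R^n:\omega+\sum_it_ih_i\in Z\}$ is Lebesgue-null for every $\omega$, then $Z$ has prior probability zero.*

*Proof.* The field $\omega$ is the sum of a nondegenerate Gaussian vector in the span of the $h_i$ and an independent remainder. Condition on the remainder. ∎

The sets to which we apply this lemma are projections of Borel subsets of Polish spaces, and are therefore universally measurable.

### A.2 Perturbation Formulas

Along finitely many test directions, $\mathcal A$ is an analytic family of compact operators, or of operators with fixed domain and compact resolvent. Analytic perturbation theory applies [22, Chapters II and VII]. In Models I and II, the derivative in the direction $h$ is
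$$\dot{\mathcal A}g=h\cdot\nabla_*g,\qquad \nabla_*g=\begin{cases}(\nabla\mathcal Sg)\circ F&\text{in Model I},\\ \nabla g&\text{in Model II}.\end{cases} \tag{A.1}$$
In Model III, the direction $W$ acts as in Model II with $h=-\nabla W$.

For a simple eigenvalue $\lambda$, let $\Pi$ be the spectral projection. Let $\mathcal R$ be the reduced resolvent, so that $\mathcal R(\mathcal A-\lambda)=(\mathcal A-\lambda)\mathcal R=I-\Pi$ and $\mathcal R\Pi=0$. With the standard normalization,
$$\dot\lambda=\langle\phi^*,\dot{\mathcal A}\phi\rangle,\qquad\dot\phi=-\mathcal R\dot{\mathcal A}\phi,\qquad\langle\dot\phi^*,g\rangle=-\langle\phi^*,\dot{\mathcal A}\mathcal Rg\rangle. \tag{A.2}$$

### A.3 Unique Continuation

For diffusions we use Aronszajn's theorem [23]. On a connected manifold, a solution of a smooth second-order elliptic equation with real principal part is zero if it vanishes to infinite order at one point. This applies to left and right eigenfunctions.

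In Model I, the dual of $\mathbb G$ is $L^2(e^{|x|}dx)\subset L^1$. The transpose of $\mathcal U$ is the Perron–Frobenius operator
$$(\mathcal Pu)(y)=\int\gamma(y-F(x))\,u(x)\,dx,$$
whose range consists of entire functions. Generalized left eigenfunctions with nonzero eigenvalue are therefore entire. Right eigenfunctions need not be analytic, and for them we use the following property of the prior.

**Lemma A.2.** *In Model I, the following holds almost surely. If $G$ is real-analytic on $\mathbb R^D\times\mathbb R^D$ and $G(F(x),x)=0$ on a nonempty open set $O$, then $G\equiv0$.*

*Proof.* Suppose that $G\not\equiv0$. We may take $G$ real. If every $y$-derivative of $G(y,x)$ vanished on the graph over $O$, then $G(\cdot,x)\equiv0$ for all $x\in O$, and hence $G\equiv0$. After replacing $G$ by one of its $y$-derivatives, we may thus assume that $G$ vanishes on this graph and that some $\partial_{y_a}G$ does not.

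Let $F_{-a}$ denote the components of $F$ other than $F_a$. By the analytic implicit function theorem, there are a rational cube $B$, a rational polydisc in $\mathbb C^{2D-1}$ and an integer $C_0$ such that
$$F_a(x)=H(x,F_{-a}(x)),\qquad x\in B. \tag{A.3}$$
Here $H$ is holomorphic and bounded by $C_0$ on the polydisc, and its arguments stay in the concentric polydisc of half the radius. There are countably many choices of index, cube, polydisc and bound. Fix one choice and condition on $F_{-a}$, which is independent of $F_a$.

For large $k$, the admissible functions $H$ have an $e^{-k}$-net on the smaller polydisc with at most $\exp(Ck^{2D})$ elements. To construct it, truncate the Taylor series at degree $Ck$ and round each of the $O(k^{2D-1})$ coefficients to one of $e^{O(k)}$ values.

Choose a grid of $n=k^{2D}$ points in $B$, with spacing of order $k^{-2}$. If a Cameron–Martin function $h$ equals one at a grid point and zero at the others, then the conditional variance of $F_a$ at that point, given the others, is at least $\|h\|^{-2}$. A rescaled bump function gives the lower bound $k^{-C}$. Hence $F_a$ lies within $e^{-k}$ of prescribed values on the whole grid with probability at most $(k^Ce^{-k})^n$.

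By a union bound, (A.3) holds for some $H$ with probability at most
$$\exp\big(Ck^{2D}\log k-k^{2D+1}\big).$$
This tends to zero as $k\to\infty$. ∎

## Appendix B. Proof of Proposition 3.1

### B.1 Existence of Eigenvalues

In Models II and III, $\mathcal L$ is an elliptic operator with self-adjoint principal part on a closed manifold. Its generalized eigenfunctions are complete [24], so it has infinitely many eigenvalues.

In Model I, define
$$H_n(F)=\det\big[\operatorname{Tr}\mathcal U^{i+k}\big]_{i,k=1}^n.$$
By Lidskii's trace formula, $H_n(F)=0$ whenever $\mathcal U$ has fewer than $n$ distinct nonzero eigenvalues. For $F(x)=x/2$, rescaled Hermite polynomials are eigenfunctions with dense span and eigenvalues $2^{-|\alpha|}$. The matrix is then a moment matrix of a positive measure with infinite support, so $H_n>0$.

Given any $F$ in the model, choose $h\in\mathcal H$ approximating larger and larger cutoffs of $x/2-F(x)$. Then $F+h\to x/2$ locally uniformly, with a common bound $\rho'|x|+C$ for some $\rho'<1$. Dominated convergence as in (2.1) gives convergence in Hilbert–Schmidt norm. Thus for some $h\in\mathcal H$, the analytic function $t\mapsto H_n(F+th)$ is not identically zero and has countably many zeros.

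Lemma A.1 and a union over $h$ and $n$ show that almost surely $H_n(F)\ne0$ for all $n$. Finally, $\mathcal Ug=0$ implies $\mathcal Sg=0$ by Lemma A.2, and hence $g=0$.

### B.2 Simplicity

Along a line $\omega+th$, the pairs $(t,\lambda)$ at which a nontrivial eigenvalue splits are isolated, and hence countable. By Lemma A.1, almost surely no nontrivial eigenvalue splits at $t=0$ in any direction $h\in\mathcal H$. Fix such an $\omega$. Suppose that a nontrivial $\lambda$ has a generalized eigenspace $E$ of dimension $r\ge2$, with spectral projection $\Pi$.

Kato's reduction gives analytic operators $A(t)=\mathcal A|_E+tB+t^2C+\cdots$ on $E$ such that
$$B=\Pi\dot{\mathcal A}|_E,\qquad\det(z-A(t))=(z-\lambda(t))^r. \tag{B.1}$$
If $\lambda$ is semisimple, then $B=\lim_{t\to0}(A(t)-\lambda)/t$ has a single eigenvalue.

*Model III.* Rescale so that $\sigma^2=2$. The generator is self-adjoint in $L^2(e^{-V})$, where $V=V_0+\omega$. In a real orthonormal basis $\phi_1,\dots,\phi_r$ of $E$, integration by parts gives
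$$B_{ik}=\tfrac12\int W\,\mathcal L(\phi_i\phi_k)\,e^{-V}dx.$$
This matrix is symmetric and has a single eigenvalue, so it is scalar. Since $W$ ranges over a dense set, $\mathcal L(\phi_1\phi_2)=0$. Hence $\phi_1\phi_2$ is constant, and it is zero by orthogonality. This contradicts unique continuation.

*Models I and II.* Write $\Pi g=\int\pi_x\,g(x)\,dx$, where $\pi_x\in E$ is continuous in $x$. By (A.1),
$$B=\int B_{x,h(x)}\,dx,\qquad B_{x,v}\,g:=(v\cdot\nabla_*g(x))\,\pi_x.$$
As $h$ ranges over all test directions, the operators $B$ form a finite-dimensional real vector space $\mathfrak B$. Concentrating $h$ at a point shows that $\mathfrak B$ is the span of the $B_{x,v}$, which have rank at most one. The directions in $\mathcal H$ give a dense subset of $\mathfrak B$.

Let $R(z)=(z-\mathcal A|_E)^{-1}$ have a pole of order $n$ at $\lambda$, with leading coefficient $T\ne0$. We claim that
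$$\operatorname{Tr}(TBTB)=0\qquad\text{for all }B\in\mathfrak B. \tag{B.2}$$

Suppose first that $n\ge2$. The second logarithmic derivative in $t$ of the determinant in (B.1) is $-\operatorname{Tr}(RBRB)-2\operatorname{Tr}(RC)$ at $t=0$. By (B.1), it has a pole of order at most two. The coefficient of $(z-\lambda)^{-2n}$ therefore vanishes, which gives (B.2).

If $n=1$, then $T=I$, and $r\operatorname{Tr}B^2=(\operatorname{Tr}B)^2$ on $\mathfrak B$. Operators of rank at most one satisfy $\operatorname{Tr}B^2=(\operatorname{Tr}B)^2$, so each $B_{x,v}$ has trace zero. Hence every $B\in\mathfrak B$ has trace zero, and (B.2) follows again.

Set $\Gamma(x,x')=\nabla_*[T\pi_{x'}](x)$. Polarizing (B.2) gives
$$\big(v\cdot\Gamma(x,x')\big)\big(v'\cdot\Gamma(x',x)\big)=0\qquad\text{for all }x,x',v,v'.$$
By continuity, $\Gamma$ vanishes on some nonempty open product $O\times O'$.

For $x'\in O'$, the function $f=T\pi_{x'}$ satisfies $\mathcal Af=\lambda f$, and $\nabla_*f=0$ on $O$. In Model I, Lemma A.2 makes $\mathcal Sf$ constant, so $f$ is constant, and $f=0$ because $\lambda\ne1$. In Model II, we have $\lambda f=\mathcal Lf=0$ on $O$, so $f=0$ by unique continuation.

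Thus $T\pi_{x'}=0$ for $x'\in O'$. Since $T\Pi(\mathcal A-\lambda)=0$, each coordinate of $x'\mapsto T\pi_{x'}$ solves the left eigenvalue equation. It therefore vanishes everywhere by Appendix A.3. This gives $T=0$, a contradiction.

All eigenvalues are thus algebraically simple. The restriction of $\mathcal A$ to a finite-dimensional invariant subspace is consequently diagonalizable. ∎

## Appendix C. Independent Responses of Eigenfunctions

A *probe* is one of the following functionals, which may depend on the eigenvalue $\lambda$:
$$\ell_\lambda(\psi)=\psi(q),\qquad\ell_\lambda(\psi)=v\cdot\nabla\psi(q),\qquad\ell_\lambda(\psi)=\psi(q)-w(\lambda)\psi(p). \tag{C.1}$$
Here $|v|=1$ and $p\ne q$. In Model I, $w(\lambda)=\lambda^k$ with an integer $k\ge0$. In Models II and III, $w(\lambda)=e^{s\lambda}$ with $s\ge0$.

**Lemma C.1.** *Let $\lambda_1,\dots,\lambda_M$ be distinct simple nontrivial eigenvalues. In Model I, assume that $F$ has the property in Lemma A.2. Suppose that a probe satisfies $G_j:=\ell_{\lambda_j}(\psi_j)=0$ for all $j$. Then the derivatives $\dot G_1,\dots,\dot G_M$, as functionals of the test direction, are linearly independent over $\mathbb C$.*

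Since $G_j=0$, changing the normalization of $\psi_j$ only multiplies $\dot G_j$ by a nonzero constant. We may therefore use (A.2).

### C.1 Proof for Flow Maps

Put $f_j=h\cdot(\nabla\psi_j)\circ F$, so that $\dot{\mathcal U}\phi_j=\lambda_jf_j$. By (A.2) and $G_j=0$,
$$\dot G_j=\langle u_j,f_j\rangle,\qquad\langle u_j,f\rangle:=-\ell_{\lambda_j}(\mathcal S\mathcal R_jf)+\beta_j\langle\phi_j^*,f\rangle.$$
The constant $\beta_j$ accounts for the dependence of the probe on $\lambda$, and $u_j$ belongs to the dual of $\mathbb G$.

Insert $f=(\mathcal U-\lambda_j)g$ and use $\ell_{\lambda_j}(\mathcal S\phi_j)=0$. This yields $\langle u_j,(\mathcal U-\lambda_j)g\rangle=-\ell_{\lambda_j}(\mathcal Sg)$ for all $g$, that is,
$$\lambda_ju_j(x)=(\mathcal Pu_j)(x)+\ell_{\lambda_j}\big(\gamma(\cdot-x)\big).$$
Hence $u_j$ is entire. It is nonzero, because a probe does not annihilate all polynomials.

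Suppose that $\sum_jc_j\dot G_j=0$ for every $h$. Then the analytic function
$$G(y,x)=\sum_jc_j\,u_j(x)\,\nabla\psi_j(y)$$
vanishes on the graph of $F$. By Lemma A.2 it vanishes identically. The gradients $\nabla\psi_j$ are linearly independent, since $1,\phi_1,\dots,\phi_M$ are. Thus $c_ju_j\equiv0$, and $c_j=0$ for all $j$. ∎

### C.2 Proof for Diffusions

Rescale so that $\sigma^2=2$. Suppose that $\sum_jc_j\dot G_j=0$ with $c\ne0$, and set $g=\sum_jc_j\phi_j$. We use only drift perturbations $h=\nabla W$, which are available in both models. By linearity, $W$ may be complex.

*Step 1: a nonzero Taylor term.* If $g-g(q)$ vanished to infinite order at $q$, then so would
$$\prod_{i\ne j}(\mathcal L-\lambda_i)\,\mathcal Lg=c_j\lambda_j\prod_{i\ne j}(\lambda_j-\lambda_i)\,\phi_j.$$
For $c_j\ne0$, this contradicts unique continuation. Choose coordinates centered at $q$ in which the metric is the identity at the origin. Let $g_n\ne0$, with $n\ge1$, be the lowest homogeneous Taylor term of $g-g(q)$.

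*Step 2: oscillating perturbations.* Fix $\xi\ne0$, take $W=\chi(x)e^{i\tau\xi\cdot x}$, and let $\tau\to\infty$. The cutoff $\chi$ is supported in the chart, equals one near $q$, and vanishes near $p$ if the probe involves $p$.

Let $Q$ be a classical parametrix of $\mathcal L$. Each $\mathcal R_j$ is a parametrix of $\mathcal L-\lambda_j$, so
$$\mathcal R_j-\sum_{k=0}^n\lambda_j^kQ^{k+1}$$
is a pseudodifferential operator of order $-2n-4$. The kernel of $\mathcal R_j$ is smooth off the diagonal, and $\phi_j^*$ is smooth. Hence $\dot\phi_j(p)$ and $\dot\lambda_j$ decay faster than every power of $\tau$.

At $q$, the probe applies an operator $P$, which is either the identity or $v\cdot\nabla$. Its order is $d\in\{0,1\}$, and its symbol is $\hat P(\eta)=1$ or $iv\cdot\eta$. By (A.2),
$$-\sum_jc_j\dot G_j=\sum_{k=0}^n\Big(PQ^{k+1}\big[\nabla W\cdot\nabla\mathcal L^kg\big]\Big)(0)+O(\tau^{d-n-1}). \tag{C.2}$$

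We use the following consequence of the composition formula [25, Theorem 18.1.8]. Let $T$ be a classical operator of order $\mu$ with principal symbol $a$. Let $f$ be supported in the chart and vanish to order at least $r$ at $0$, with Taylor term $f_r$ of degree $r$. Then
$$T(e^{i\tau\xi\cdot x}f)(0)=\tau^{\mu-r}\,f_r(-i\partial_\eta)\,a(0,\eta)\big|_{\eta=\xi}+O(\tau^{\mu-r-1}).$$

At the origin, the principal symbol of $PQ^{k+1}$ is $\hat P(\eta)(-|\eta|^2)^{-k-1}$. Let $\Delta$ denote the Euclidean Laplacian. For $2k\le n-1$, the field $\nabla\mathcal L^kg$ vanishes to order at least $n-1-2k$, and its Taylor term of that degree is $\nabla\Delta^kg_n$. For $2k\ge n$, the $k$-th summand of (C.2) is $O(\tau^{d-1-2k})$ and belongs to the remainder. Terms containing $\nabla\chi$ vanish near $0$ and also belong to the remainder.

Consequently,
$$-\sum_jc_j\dot G_j=i\tau^{d-n}\,\Sigma[\xi\cdot\nabla g_n]+O(\tau^{d-n-1}), \tag{C.3}$$
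where, for a polynomial $f$,
$$\Sigma[f]:=\sum_{k\ge0}(\Delta^kf)(-i\partial_\eta)\Big[\hat P(\eta)(-|\eta|^2)^{-k-1}\Big]_{\eta=\xi}.$$

*Step 3: the terms do not cancel.* Apply $\Sigma$ termwise to the Taylor series of $e^{\zeta\cdot x}$, with $\zeta$ small. The operator $e^{-i\zeta\cdot\partial_\eta}$ shifts $\xi$ to $\xi-i\zeta$, and the sum over $k$ is geometric:
$$\Sigma[e^{\zeta\cdot x}]=\frac{\hat P(\xi-i\zeta)}{-(\xi-i\zeta)\cdot(\xi-i\zeta)-\zeta\cdot\zeta}=-\frac{\hat P(\xi-i\zeta)}{|\xi|^2-2i\zeta\cdot\xi}.$$

Compare terms of degree $r$ in $\zeta$. The powers $(\zeta\cdot x)^r$ span the homogeneous polynomials of degree $r$, so every such polynomial $f$ satisfies
$$\Sigma[f]=-\frac1{|\xi|^{2r+2}}\begin{cases}(2i)^r\,r!\,f(\xi),&d=0,\\ i(v\cdot\xi)\,f,&d=1,\ r=0,\\ (2i)^{r-1}(r-1)!\,\big[|\xi|^2\partial_vf(\xi)-2r(v\cdot\xi)f(\xi)\big],&d=1,\ r\ge1.\end{cases}$$

Now take $f(x)=\xi\cdot\nabla g_n(x)$ and $r=n-1$. Euler's identity gives $f(\xi)=ng_n(\xi)$ and $\partial_vf(\xi)=(n-1)\partial_vg_n(\xi)$. With $N(\xi):=g_n(\xi)/|\xi|^{2n}$, we obtain
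$$\Sigma[\xi\cdot\nabla g_n]=-\begin{cases}(2i)^{n-1}\,n!\,N(\xi),&d=0,\\ i(v\cdot\xi)\,N(\xi),&d=1,\ n=1,\\ (2i)^{n-2}(n-1)!\,|\xi|^2\,\partial_vN(\xi),&d=1,\ n\ge2.\end{cases}$$

The first two expressions are not identically zero, because $g_n\ne0$. If the third vanished identically, then $N$ would be constant on every half-line parallel to $v$ that avoids the origin. Since $N$ tends to zero at infinity, this would force $N\equiv0$.

The leading term of (C.3) is therefore nonzero for some $\xi$. This contradicts $\sum_jc_j\dot G_j=0$. ∎

### C.3 Families of Probes

**Lemma C.2.** *Let $(\ell^\theta)_{\theta\in\Theta}$ be a fixed smooth family of probes, indexed by a manifold with $\dim\Theta<M$. Almost surely, there is no $\theta$ and no eigendictionary of size $M$ with $\ell^\theta_{\lambda_j}(\psi_j)=0$ for all $j$.*

*Proof.* For linearly independent $\mathbf h=(h_1,\dots,h_M)\in\mathcal H^M$, let $Z_{\mathbf h}$ be the set of $\omega$ for which such a coincidence occurs with simple eigenvalues and with $\det[\dot G_j(h_i)]\ne0$. By Proposition 3.1, Lemmas A.2 and C.1, and the density of $\mathcal H$, almost every $\omega$ with a coincidence lies in some $Z_{\mathbf h}$.

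Consider a slice $\omega+t\cdot\mathbf h$ with $t\in\mathbb R^M$. Near a coincidence that defines a point of $Z_{\mathbf h}$, choose the eigenpairs analytically in $t$ and compatibly with conjugation. The equations $G_j(t,\theta)=0$ then amount to $M$ smooth real equations whose $t$-derivative is invertible. By the implicit function theorem, their solutions locally form the graph of a smooth map $\theta\mapsto t(\theta)$.

The space of tuples $(t,\lambda_1,\dots,\lambda_M,\theta)$ is second countable, so countably many such graphs cover all these coincidences. The slice of $Z_{\mathbf h}$ is thus contained in countably many smooth images of open subsets of $\Theta$. It is Lebesgue-null because $\dim\Theta<M$. Lemma A.1 and a union over $\mathbf h$ complete the proof. ∎

## Appendix D. Proofs of the Main Results

### D.1 Proof of Theorem 3.2

The probes $v\cdot\nabla\psi(q)$ are indexed by the unit tangent bundle, which has dimension $2D-1$. Lemma C.2 gives part 2. The probes $\psi(q)-\psi(p)$ with $p\ne q$ form a family of dimension $2D$, which gives part 3.

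For fixed $q$, the latter probes form a family of dimension $D$. Thus, for each $q$, almost surely $\Psi^{-1}(\Psi(q))=\{q\}$ for every eigendictionary of size $M\ge D+1$. Fubini's theorem gives part 1.

The statements about $\Phi$ follow from compactness of $\mathbb X$ in Models II and III, and from (2.3) in Model I. ∎

### D.2 Proof of Theorem 3.3

Apply Lemma C.2 to the first family in (C.1). For each integer $k\ge0$, apply it also to the third family, with $s=k\Delta t$ for diffusions. These families have dimensions $D$ and $2D$. Almost surely, every eigendictionary with $M\ge2D+1$ therefore satisfies
$$\Psi(q)\ne0,\qquad\Psi(q)\ne\mathbf A^k\Psi(p)\quad\text{for }p\ne q,\ k\ge0.$$
For $k\ge1$, the second inequality also holds when $p=q$, because $\mathbf I-\mathbf A^k$ is invertible. Since $\mathbf A$ is invertible, the map $(p,k)\mapsto\mathbf A^k\Psi(p)$ is injective and never zero.

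On the compact space $K\times\{1,2,\dots,\infty\}$, consider the maps
$$(x,k)\mapsto\mathbf A^k\Phi(x),\qquad(x,k)\mapsto\mathbb P_k(\cdot\mid x).$$
At $k=\infty$, give them the values $0$ and the stationary law, respectively. Both maps are continuous. For the second map at $k=\infty$, this follows from the spectral gap of $\mathcal U$ and the boundedness of $\mathcal U:\mathbb G\to C(K)$.

The first map is a quotient map onto its image, and by the preceding paragraph the second is constant on its fibers. The second map therefore descends to a continuous $\mathcal D$ satisfying (3.1).

For diffusions, the same argument includes $k=0$. To include all real times, let $s>0$ vary in (C.1). The family then has dimension $2D+1$, so Lemma C.2 applies for $M\ge2D+2$. Conclude as before on $K\times[0,\infty]$. ∎

### D.3 Proof of Theorem 3.4

Suppose that $\langle\phi^*,g\rangle=0$ at a simple nontrivial eigenvalue $\lambda$. Put $u=\mathcal Rg$. Then $(\mathcal A-\lambda)u=g$, so $u$ is nonconstant. By (A.2), the derivative of the mode is $-\langle\phi^*,\dot{\mathcal A}u\rangle$. Suppose that this derivative vanishes in every test direction.

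In Models I and II, it follows that $\phi^*\nabla_*u=0$. In Model III, the functions $\phi^*$ and $u$ may be taken real. Choosing $W=u\tanh(\phi^*/\varepsilon)$ and letting $\varepsilon\to0$ gives $\int|\phi^*|\,|\nabla u|^2dx=0$ by dominated convergence.

In all three models, $\phi^*$ is nonzero on a dense set by Appendix A.3. Hence $\nabla u=0$ for diffusions. In Model I, Lemma A.2 gives $\nabla\mathcal Su=0$. In each case $u$ is constant, a contradiction.

The derivative is therefore nonzero in some direction $h\in\mathcal H$. Along any line in this direction, such nondegenerate zeros are countable. Lemma A.1 and a union over $h$ show that almost surely no mode vanishes. By Proposition 3.1, $g$ then has infinitely many nonzero modes, whereas an element of a finite-dimensional invariant subspace has finitely many. ∎

### D.4 Proof of Corollary 3.5

Suppose that there are counterexamples $(\mathbf g_n,\mathbf B_n)$ whose residuals tend to zero. The matrices $\mathbf B_n$ are bounded, by orthonormality. Moreover,
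$$\mathbf g_n=\mathbf B_n^{-1}\mathcal U\mathbf g_n+o(1).$$
Since $\mathcal U$ is compact, a subsequence of the $\mathbf g_n$ converges to a real orthonormal basis $\mathbf g$ of an invariant subspace of dimension $M$.

By Proposition 3.1, this subspace contains an eigendictionary of size at least $2D+1$. The associated map $\Psi$ is a linear function of $\mathcal S\mathbf g$, so $\mathcal S\mathbf g$ embeds $K$ by Theorem 3.2.

Along the subsequence, $\mathcal S\mathbf g_n\to\mathcal S\mathbf g$ in $C^1(K)$. Embeddings of a closed ball form a $C^1$-open set, so $\mathcal S\mathbf g_n$ embeds $K$ for large $n$ in this subsequence. This contradicts the choice of the $\mathbf g_n$. ∎
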